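\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\G{\mathfrak{G}}
\def\A{\mathcal{A}_{\mathfrak{G}}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}

\title[Grid codes beyond the Gilbert--Varshamov bound]{A Nearly Quadratic Improvement of the Gilbert--Varshamov Bound for Grid Codes with Long Sides and Large Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gilbert--Varshamov bound guarantees, in an $n$-dimensional grid $\G$, a code of minimum Manhattan distance at least $d$ with at least $|\G|/b(d-1)$ words, where $b(r)$ is the size of an $r$-ball of $\Z^n$. For $d\ge n\ln n$, we multiply this bound by $c\min\{n^2/\ln n,\ d^2/(n\ln^2 n)\}$, with $c>0$ absolute. If all sides of the grid are at least $2d$, the same gain holds over the versions of the bound that use the largest or the average ball of the grid. The construction also gives lattice packings of the cross-polytope of density at least $c\,2^{-n}n^2/\ln n$. The best earlier densities known to us have order $2^{-n}n$ for lattices and $2^{-n}n\ln n$ for arbitrary translative packings. For grids whose sides all equal a fixed $m\ge3$, we give a closed-form bound that improves exponentially on those of Goyal, Dao, Kova\v{c}evi\'c and Kiah at every relative distance in $(0,(m-1)/2)$.
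\end{abstract}

\maketitle

\section{Introduction}\label{S1}

An $n$-dimensional grid is a set $\G=\prod_{i=1}^n[0,m_i-1]\subseteq\Z^n$, with sides $m_i\ge2$, equipped with the Manhattan distance $\|x-y\|=\sum_i|x_i-y_i|$. Grids model situations in which the cost of an error is its magnitude, such as amplitude modulation and multilevel flash memories \cite{Goyal}. A grid code is a subset of $\G$. We write $\A(n,d)$ for the largest size of a grid code whose distinct words are at distance at least $d$.

Garc\'ia-Claro and Gutierrez \cite{GG} gave Hamming and Gilbert--Varshamov bounds for these codes. The latter is
\begin{equation}\label{GV}
\A(n,d)\ \ge\ \frac{|\G|}{\gamma_{d-1}(\G)}\ \ge\ \frac{|\G|}{b(d-1)},\qquad b(r)=\sum_{j}2^j\binom nj\binom rj,
\end{equation}
where $\gamma_r(\G)$ is the largest size of an $r$-ball of $\G$ and $b(r)$ is the size of an $r$-ball of $\Z^n$. By \cite{GuFuja,Tolhuizen}, the largest ball may be replaced by the average one. In \cite{Goyal}, the resulting rate is computed for $[0,m-1]^n$ and is then improved by the method of Marcus and Roth \cite{MR}.

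For the binary Hamming distance, Jiang and Vardy \cite{JV} improved the Gilbert--Varshamov bound by a factor of order $n$; see \cite{YZ} for linear codes. When the distance and the sides are large, the problem for grids becomes that of packing translates of the cross-polytope, and \eqref{GV} corresponds to density $2^{-n}$. For every symmetric convex body, Schmidt \cite{Schmidt} gained a factor of order $n$ with lattices. Schildkraut \cite{Schildkraut}, extending \cite{CJMS}, gained a factor of order $n\ln n$ with general translative packings. These are the best results known to us for the cross-polytope. For the Euclidean ball, Klartag \cite{Klartag} gained a factor of order $n^2$ by means of a randomly evolving ellipsoid, and further improvements appear in \cite{AGZ,GGS}. His argument is specific to ellipsoids.

Our main result, Theorem \ref{main}, is that for $n\ge2$ and $d\ge n\ln n$ every grid satisfies
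\[
\A(n,d)\ \ge\ c\,\min\Big\{\frac{n^2}{\ln n},\ \frac{d^2}{n\ln^2n}\Big\}\,\frac{|\G|}{b(d-1)}.
\]
The gain has larger order than $n\ln n$ when $d/(n\ln^{3/2}n)\to\infty$, and it has order $n^2/\ln n$ when $d\ge n^{3/2}\sqrt{\ln n}$. If all sides are at least $2d$, it is also a gain over the largest-ball and average-ball bounds. We also obtain the analogue of Klartag's theorem for the cross-polytope, up to one factor $\ln n$.

We start from a random lattice that is too dense, and so has up to about $n^2/\ln n$ short vectors. One volume-preserving shear, built from the sign patterns of those vectors, lengthens all of them at once. The idea of using about $n^2$ deformation parameters against the short vectors of a random lattice is Klartag's. The formula for the shear is the outer-product rule for associative memories \cite{Hopfield}, whose capacity shows the same logarithmic loss \cite{MPRV}. The comparison of lattice points with independent points through moments goes back to Rogers \cite{Rogers}.

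Section \ref{S2} fixes notation. Section \ref{S3} deduces the main result from a theorem on sheared lattices. Section \ref{S4} gives a complementary bound, which for fixed sides $m\ge3$ is exponentially larger than those of \cite{Goyal}. Section \ref{S5} contains estimates for $r$-balls, and Section \ref{S6} constructs the sheared lattices.

\section{Preliminaries}\label{S2}

We write $\|v\|$ for the $\ell_1$ norm, $|v|_2$ for the Euclidean norm, and $\|M\|_{op}$ for the Euclidean operator norm. The restriction of $v$ to $I\subseteq[n]=\{1,\dots,n\}$ is $v_I$. The vector of signs of $v$ is $s(v)$, with $s(0)=0$. Let $B(r)=\{v\in\Z^n:\|v\|\le r\}$ and $b(r)=|B(r)|$. For integers $r\ge0$, this size is given by the formula in \eqref{GV} (see \cite{GW}). We write $b_\nu(r)$ when the dimension is $\nu$.

The real $\ell_1$ ball of radius $r$ has volume $(2r)^n/n!$. Placing a unit cube at each point of $B(r)$ gives, for $r\ge n/2$,
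\begin{equation}\label{vol}
\frac{(2r-n)^n}{n!}\le b(r)\le\frac{(2r+n)^n}{n!}.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. We use the following three results.

\begin{enumerate}
\item (Hoeffding \cite{Hoeffding}.) If $X$ is a sum of $k$ independent variables, each confined to an interval of length $1$, then $\Pr(X\le\E X-u)\le e^{-2u^2/k}$ for $u\ge0$.
\item (Matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}.) Let $Z_i$ be finitely many independent real $k\times(n-k)$ matrices with $\E Z_i=0$ and $\|Z_i\|_{op}\le K$. If $\sum\E Z_iZ_i^{\top}$ and $\sum\E Z_i^{\top}Z_i$ have norm at most $\sigma^2$, then
\[
\Pr\Big(\big\|\sum Z_i\big\|_{op}\ge u\Big)\le n\exp\Big(-\frac{u^2}{2\sigma^2+2Ku/3}\Big).
\]
Integration gives, for $h\ge\ln n$,
\begin{equation}\label{bern}
\Big(\E\big\|\sum Z_i\big\|_{op}^{2h}\Big)^{1/(2h)}\le C(\sigma\sqrt h+Kh).
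\end{equation}
\item (Motzkin--Straus \cite{MS}.) If $X,Y$ are independent, identically distributed vertices of a finite graph with independence number $\alpha$, then they are equal or adjacent with probability at least $1/\alpha$.
\end{enumerate}

\section{Gilbert--Varshamov bound for large distances}\label{S3}

For an integer $d$ with $n\ln n\le d\le n^2$, put
\begin{equation}\label{param}
\delta=\frac dn,\qquad k=\Big\lfloor\min\Big\{\frac n{40},\frac{\delta^2}{\ln n}\Big\}\Big\rfloor,\qquad I=[k],\qquad J=[n]\setminus I.
\end{equation}
A real $k\times(n-k)$ matrix $M$ defines the shear $Tv=(v_I+Mv_J,\ v_J)$, which has determinant $1$. The next theorem is proved in Section \ref{S6}.

\begin{theorem}\label{shear}
There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$ and $n\ln n\le d\le n^2$, then there are a subgroup $L\subseteq\Z^n$ of index
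\[
p\le\frac{2\ln n}{\varepsilon kn}\,b(d-1)
\]
and a shear $T$ such that:
\begin{enumerate}
\item $\|Tv\|>d$ for every nonzero $v\in L$;
\item the sum of $\exp(-2(\|Tv\|-d)^2/k)$ over the nonzero $v\in L$ with $\|Tv\|<2d$ is at most $1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{packing}
For every $n\ge2$, the $n$-dimensional cross-polytope has a lattice packing of density at least $c\,2^{-n}n^2/\ln n$.
\end{corollary}

\begin{proof}
By decreasing $c$ we may assume $n\ge n_0$. Take $d=n^2$, so that $k=\lfloor n/40\rfloor$. The lattice $TL$ has covolume $p$ and packs real $\ell_1$ balls of radius $d/2$, with density $d^n/(n!\,p)$. By \eqref{vol}, $b(d-1)\le e^{1/2}(2d)^n/n!$. The bound on $p$ gives the claim.
\end{proof}

\begin{theorem}[Improved Gilbert--Varshamov bound]\label{main}
There is an absolute constant $c>0$ such that, for every $n\ge2$, every $n$-dimensional grid $\G$ and every integer $d\ge n\ln n$,
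\[
\A(n,d)\ \ge\ c\,\min\Big\{\frac{n^2}{\ln n},\ \frac{d^2}{n\ln^2n}\Big\}\,
\frac{\prod_{i=1}^nm_i}{\sum_j2^j\binom nj\binom{d-1}j}.
\]
\end{theorem}

\begin{proof}
For $n<n_0$ this follows from \eqref{GV} by decreasing $c$. Let $n\ge n_0$.

Suppose first that $d\le n^2$, and take $L$ and $T$ from Theorem \ref{shear}. For $\theta$ uniform in $[0,1)^k$, define a bijection of $\Z^n$ by
\[
F(u)=(u_I+\lfloor Mu_J+\theta\rfloor,\ u_J).
\]
If $x=F(u)$, then $x_J=u_J$, and $F(u+v)-F(u)$ equals
\[
D_x(v)=\big(v_I+\lfloor Mx_J+Mv_J+\theta\rfloor-\lfloor Mx_J+\theta\rfloor,\ v_J\big).
\]
Fix $x$ and a nonzero $v\in L$. The first $k$ coordinates of $D_x(v)$ are independent. The $i$-th has mean $(Tv)_i$ and equals the floor or the ceiling of that number. Hence $\E\|D_x(v)\|\ge\|Tv\|>d$, and Hoeffding's inequality gives
\[
\Pr(\|D_x(v)\|<d)\le\exp\big(-2(\|Tv\|-d)^2/k\big).
\]
The probability is zero if $\|Tv\|\ge2d$, because $k\le d$.

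Call $x\in\G$ good if $\|D_x(v)\|\ge d$ for all nonzero $v\in L$. Each $x$ is good with probability at least $1/2$, so for some $\theta$ at least $|\G|/2$ points are good. Divide them into $p$ classes according to the coset of $L$ that contains $F^{-1}(x)$. Distinct points of one class are at distance at least $d$. Thus
\[
\A(n,d)\ge\frac{|\G|}{2p}\ge\frac{\varepsilon kn}{4\ln n}\cdot\frac{|\G|}{b(d-1)},
\]
which is the claim, by \eqref{param}.

Now let $d>n^2$. Scale the lattice of Corollary \ref{packing} so that it packs balls of radius $(d+n)/2$. By averaging, some translate of it has at least
\[
\frac{cn^2}{\ln n}\cdot\frac{n!\,|\G|}{(2d+2n)^n}
\]
points in the real box $\prod_i[0,m_i)$. Rounding all coordinates down changes each distance by less than $n$, and so gives a code of distance at least $d$. Finally, $b(d-1)\ge(2d-2n)^n/n!$ by \eqref{vol}, and $((d+n)/(d-n))^n\le9$.
\end{proof}

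\begin{remark}
If all $m_i\ge2d$, then $\gamma_{d-1}(\G)=b(d-1)$, and the average size of a $(d-1)$-ball of $\G$ is
\[
\sum_{v\in B(d-1)}\prod_i\Big(1-\frac{|v_i|}{m_i}\Big)\ge\frac{b(d-1)}2.
\]
Theorem \ref{main} then improves both inequalities in \eqref{GV}, and the bound of \cite{GuFuja}, by a factor of the stated order. For much shorter sides the theorem remains true, but bounds that use the boundary of $\G$ can be larger.
\end{remark}

\section{Gilbert--Varshamov bound for fixed sides}\label{S4}

When the sides are short, it pays to sample boundary points more often. Optimizing the sampling distribution is a classical step in expurgated bounds \cite{Jelinek}. The weights below are the ones that define the magnitude of a subset of the line \cite{Leinster}. We apply them to grid codes and compare the result with \cite{Goyal}. For $0<z\le1$, let
\[
W_m(z)=1+(m-1)\frac{1-z}{1+z}.
\]

\begin{theorem}\label{weighted}
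For every grid, every integer $d\ge1$ and every $0<z\le1$,
\[
\A(n,d)\ge z^{d-1}\prod_{i=1}^nW_{m_i}(z).
\]
\end{theorem}

\begin{proof}
On the path $[0,m-1]$, let $w(a)=1-\deg(a)\,z/(1+z)$. These weights are nonnegative and have sum $W_m(z)$. Moreover,
\begin{equation}\label{weight}
\sum_aw(a)z^{|a-a'|}=1\qquad\text{for every }a'.
\end{equation}
Indeed, an edge whose ends are at distances $j$ and $j+1$ from $a'$ subtracts $\frac z{1+z}(z^j+z^{j+1})=z^{j+1}$ from $\sum_az^{|a-a'|}$, which cancels the term of its farther end.

Let $X,Y\in\G$ be independent, with the normalized product of these weights as their distribution. By \eqref{weight} and Markov's inequality,
\[
\Pr(\|X-Y\|\le d-1)\le z^{1-d}\,\E z^{\|X-Y\|}=z^{1-d}\prod_iW_{m_i}(z)^{-1}.
\]
Now apply the Motzkin--Straus theorem to the graph that joins distinct points at distance less than $d$.
\end{proof}

Fix $m$ and $\delta>0$, and let $d/n\to\delta$. Theorem \ref{weighted} gives codes in $[0,m-1]^n$ of size $e^{n\rho_m(\delta)-o(n)}$, where
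\[
\rho_m(\delta)=\max_{0<z\le1}\big(\ln W_m(z)+\delta\ln z\big).
\]
The bounds in \cite{Goyal} apply the average-ball bound either to the whole grid or to the words in which one end symbol, say $0$, has a prescribed frequency $\tau$. Let $\rho'_m(\delta)$ be the supremum of the rates obtained in this way.

\begin{theorem}\label{strict}
If $m\ge3$ and $0<\delta<(m-1)/2$, then $\rho_m(\delta)>\rho'_m(\delta)\ge0$.
\end{theorem}

\begin{proof}
Differentiation at $z=1$ shows that $\rho_m(\delta)>0$.

Let $P=P_\tau$ give mass $\tau$ to $0$ and equal masses to the other symbols. The set of words under consideration has size $e^{nH(P)+o(n)}$, where $H$ is entropy and the whole grid corresponds to $\tau=1/m$. Let $f(\tau)$ be the minimum of $2H(P)-H(\pi)$ over the distributions $\pi(a,a')$ with both marginals $P$ and $\E_\pi|a-a'|\le\delta$. Mixing with the diagonal coupling makes the last inequality strict at arbitrarily small cost. The coupling can then be adjusted to any nearby marginals. Hence $f$ is upper semicontinuous, and counting pairs of words of a given joint type shows that $\rho'_m(\delta)\le\max_\tau f(\tau)$. It suffices to prove $f(\tau)<\rho_m(\delta)$ for each $\tau$.

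By Lagrange duality there is $z\in(0,1]$ such that
\[
f(\tau)=\delta\ln z+\min_\pi\sum_{a,a'}\pi(a,a')\ln\frac{\pi(a,a')}{P(a)P(a')z^{|a-a'|}},
\]
where only the marginals of $\pi$ are now constrained. If $z=1$, then $f(\tau)=0$. Otherwise the matrix $Z=(z^{|a-a'|})$ is positive definite. The minimizer is unique, hence symmetric, and is positive on the square of the support of $P$. It therefore has the form $g(a)g(a')z^{|a-a'|}$, where $g\ge0$ has the same support as $P$ and $g^\top Zg=1$. By Jensen's inequality, \eqref{weight} and the Cauchy--Schwarz inequality, the minimum is
\[
2\sum_aP(a)\ln\frac{g(a)}{P(a)}\le\ln\Big(\sum_ag(a)\Big)^2=\ln(g^\top Zw)^2\le\ln(w^\top Zw)=\ln W_m(z).
\]
Equality would make $P$ proportional to $w$. This is impossible, since $P(m-1)=P(1)$ while $w(m-1)>w(1)$.
\end{proof}

\begin{example}
For $m=4$, the largest mean distance between two independent samples of $P_\tau$ is $9/7$, attained at $\tau=5/14$. So $\rho'_4(9/7)=0$. Taking $z=9/10$ gives $\rho_4(9/7)>0.011$, and $\rho_4(\delta)$ is positive for all $\delta<3/2$.
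\end{example}

The threshold $(m-1)/2$ is optimal, by Plotkin's argument. Each of the $n(m-1)$ coordinate cuts separates at most half of the ordered pairs of words, so codes have bounded size when $\delta>(m-1)/2$.

\section{Size and shape of an $r$-ball}\label{S5}

This section collects the estimates on $B(r)$ needed for Theorem \ref{shear}.

\begin{lemma}\label{balls}
Let $r\ge2n$ be an integer and let $v$ be uniform in $B(r)$. Then:
\begin{enumerate}
\item $b_\nu(r)\le e^{2n/r}b_\nu(r-1)$ for $\nu\le n$;
\item $b(r-a)\le e^{-an/(2r)}b(r)$ for all integers $a\ge0$;
\item $\E\exp(n\|v_I\|/(4r))\le e^{|I|}$ for all $I\subseteq[n]$;
\item $\E|v|_2^{2h}\le\big((3r/n)^2(2n+10h^2)\big)^h$ for all integers $h\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\binom{r-1}j=(1-j/r)\binom rj$, we have $b_\nu(r-1)/b_\nu(r)=1-\bar\jmath/r$, where $\bar\jmath$ is the mean of $j$ under the weights $2^j\binom\nu j\binom rj$. Clearly $\bar\jmath\le n$, which gives (1).

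The factor $2^j\binom rj$ increases for $0\le j\le n$, so $\bar\jmath\ge n/2$ when $\nu=n$. This gives (2) for $a=1$. The sequence $b(0),b(1),\dots$ has generating function $(1+x)^n/(1-x)^{n+1}$. It is a convolution of log-concave sequences without internal zeros, and so is log-concave. Thus $b(r-1)/b(r)$ is nondecreasing in $r$, and (2) follows for all $a$.

Let $S\subseteq[n]$ and let $a_i\ge0$ be integers for $i\in S$. The map that moves each $v_i$ toward zero by $a_i$ is injective on the vectors with $|v_i|>a_i$ for all $i\in S$. By (2),
\[
\Pr(|v_i|>a_i\text{ for all }i\in S)\le\prod_{i\in S}\Pr(G>a_i),
\]
where $G=\lceil(2r/n)Y\rceil$ and $Y$ is exponential with mean $1$. A nonnegative nondecreasing function on $\Z_{\ge0}$ is a nonnegative combination of $1$ and the indicators of the sets $\{x>a\}$. So, for such functions,
\[
\E\prod_if_i(|v_i|)\le\prod_i\E f_i(G).
\]
Since $\E e^{nG/(4r)}\le2e^{1/8}<e$, this proves (3).

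Also $\E G^{2j}\le(3r/n)^{2j}(2j)!$, by Minkowski's inequality. Therefore
\[
\E|v|_2^{2h}\le(3r/n)^{2h}\sum_{(i_1,\dots,i_h)\in[n]^h}\ \prod_{i=1}^n(2j_i)!,
\]
where $j_i$ is the multiplicity of $i$ in the tuple. Appending one index to a tuple of length less than $h$, and summing over that index, multiplies its weight by $\sum_i(2j_i+2)(2j_i+1)\le2n+10h^2$. This proves (4).
\end{proof}

From now on $n$ is large, $n\ln n\le d\le n^2$, and the notation is that of \eqref{param}. All asymptotic estimates are uniform in $d$. Parts (1) and (2) of the lemma give, for real $t\ge0$,
\begin{equation}\label{growth}
b(d+t\delta)\le e^{2t+1}b(d-1),\qquad b(d-t\delta)\le e^{1-t/2}b(d-1).
\end{equation}
Put
\[
R=\lfloor d+\lceil\sqrt n\,\rceil\delta\rfloor,\qquad B=B(R),\qquad Q=\lfloor25\sqrt n/\ln n\rfloor.
\]
Then $R\le2d\le2n^2$ and $Q^2\ln R=o(n)$. A linearly independent tuple $(v_1,\dots,v_r)\in B^r$ will be called \emph{special} if its rational span contains a point of $B$ other than $0,\pm v_1,\dots,\pm v_r$.

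\begin{lemma}\label{special}
Uniformly for $1\le r\le Q$, the proportion of special tuples in $B^r$ is at most $(27/32)^ne^{o(n)}$.
\end{lemma}

\begin{proof}
Let $y$ be the additional point of a special tuple. By Cramer's rule there is a relation $c_0y=\sum_{i=1}^rc_iv_i$ with integer coefficients, $c_0\ge1$, $\gcd(c_0,\dots,c_r)=1$ and $|c_i|\le R^r$. There are $e^{o(n)}$ such coefficient vectors. Fix one, and let $v_1,\dots,v_r$ be independent and uniform in $B$. We bound the probability that the relation holds for some $y\in B\setminus\{0,\pm v_1,\dots,\pm v_r\}$. By \eqref{vol} and $\delta\ge\ln n$,
\[
|B|\ge(2e\delta)^ne^{-o(n)}.
\]

Suppose first that some coefficient has absolute value at least $2$. Let $z=e^{-1/\delta}$. The sum of $z^{|a|}$ over a residue class modulo $\ell\ge2$ is at most $2/(1-z^2)=(1+o(1))\delta$. So a coset of $\ell\Z^n$ contains at most
\[
z^{-R}\big((1+o(1))\delta\big)^n\le2^{-n}e^{o(n)}|B|
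\]
points of $B$. If $c_0\ge2$, take a prime $\ell\mid c_0$ and an index $i$ with $\ell\nmid c_i$. Given the other vectors of the tuple, $v_i$ must lie in a fixed coset of $\ell\Z^n$. If $c_0=1$ and $|c_i|\ge2$, then, given the other vectors, $y$ lies in a fixed coset of $c_i\Z^n$ and determines $v_i$. In both cases the probability is at most $2^{-n}e^{o(n)}$.

Otherwise $c_0=1$, every $c_i$ is $0$ or $\pm1$, and at least two of $c_1,\dots,c_r$ are nonzero. By symmetry and conditioning, it is enough to count the pairs $(v_1,v_2)\in B^2$ with $v_1+v_2+u\in B$, for a fixed $u\in\Z^n$. Let now $z=e^{-2/(3\delta)}$ and $f(a)=z^{|a|}$. The number of pairs is at most $z^{-3R}\prod_i(f*f*f)(u_i)$. Since $f$ has a positive Fourier transform,
\[
(f*f*f)(u_i)\le(f*f*f)(0)=1+\sum_{j\ge1}6jz^{2j}=\Big(\frac{27}8+o(1)\Big)\delta^2.
\]
Here $6j$ is the number of integer triples with sum $0$ and $\ell_1$ norm $2j$. As $z^{-3R}=e^{2n+o(n)}$, division by $|B|^2$ gives $(27/32)^ne^{o(n)}$.
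\end{proof}

\section{Sheared lattices}\label{S6}

We now prove Theorem \ref{shear}. The constant $\varepsilon\in(0,1)$ will be taken small, and then $n$ large in terms of $\varepsilon$. The constants $C$ do not depend on $\varepsilon$.

By Bertrand's postulate there is a prime $p$ such that
\begin{equation}\label{Ndef}
N:=\frac{b(d-1)}p\quad\text{satisfies}\quad\frac{\varepsilon kn}{2\ln n}\le N\le\frac{\varepsilon kn}{\ln n}.
\end{equation}
Since $k\ge\ln n-1$, we have $\varepsilon n/4\le N\le n^2$. By \eqref{vol}, $p\ge2^n$, so $p>4d$ and $p>R^Q$. Choose $a$ uniformly in $(\Z/p\Z)^n$ and let
\[
L=\{v\in\Z^n:\langle a,v\rangle\equiv0\pmod p\}.
\]
Every nonzero $v\in B(4d)$ belongs to $L$ with probability $1/p$.

For $X\subseteq\Z^n$, let $X^+$ be the set of nonzero elements of $X$ whose first nonzero coordinate is positive. For $x\in B^+$, let $\xi_x$ be the indicator of $x\in L$. We write $\E$ for expectation over $L$. We write $\E_0$ for expectation in the model where the $\xi_x$ are independent Bernoulli variables with mean $1/p$.

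\begin{lemma}\label{transfer}
Let $\Phi=\sum_S\varphi_S\prod_{x\in S}\xi_x$, where $S$ runs over the subsets of $B^+$ with at most $Q$ elements. Then
\[
|\E\Phi-\E_0\Phi|\le e^{-n/10}\max_S|\varphi_S|.
\]
\end{lemma}

\begin{proof}
Every minor formed from the vectors of $S$ has absolute value at most $R^Q<p$. So $S$ has the same rank over $\mathbb Q$ and modulo $p$, and $\Pr(S\subseteq L)=p^{-\operatorname{rank}S}$. Linearly independent sets thus contribute equally in the two models. It suffices to bound the sum of $p^{-\operatorname{rank}S}$ over the dependent sets.

Any basis chosen from a dependent set $S$ of rank $r$ is a special tuple. Its span contains at most $(2R+1)^r$ points of $B$, since some $r$ coordinates determine a point of the span. Hence each basis arises from at most $(2R+2)^{Q^2}=e^{o(n)}$ sets $S$. By Lemma \ref{special}, the sum is at most
\[
(27/32)^ne^{o(n)}\sum_{r=1}^Q(|B|/p)^r.
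\]
By \eqref{growth}, $|B|/p\le e^{O(\sqrt n)}$. Since $Q\sqrt n=o(n)$ and $\ln(32/27)>1/10$, the lemma follows.
\end{proof}

Define the \emph{level} of $v$ as $t(v)=(\|v\|-d)/\delta$, and define the shells
\[
\Sigma_4=\{v\in\Z^n\setminus\{0\}:t(v)\le4\},\qquad\Sigma_j=\{v\in\Z^n:j-1<t(v)\le j\}\quad(5\le j\le3n).
\]
They partition $B(4d)\setminus\{0\}$, and by \eqref{growth},
\begin{equation}\label{shell}
\frac{|\Sigma_j|}p\le\frac{b(d+j\delta)}p\le Ne^{2j+1}.
\end{equation}
Let $\N$ be the set of $x\in\Sigma_4$ such that $t(x)\ge-6\ln n$, $\|x_I\|\le d/4$, and $x_I$ has at least $k/2$ nonzero coordinates. This set is invariant under changing the sign of any coordinate, and its elements satisfy $\|x_J\|\ge d/2$.

\begin{lemma}\label{regular}
With probability $1-o(1)$, the following statements hold:
\begin{enumerate}
\item $L\cap\Sigma_4\subseteq\N$;
\item $|v|_2\le250j\delta$ for all $v\in L\cap\Sigma_j$ with $\lceil\sqrt n\,\rceil<j\le3n$;
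\item $\sum_{j=4}^{3n}|L\cap\Sigma_j|\,n^{-j^2/2}\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $r=\lfloor d+4\delta\rfloor$. By \eqref{shell}, it suffices to show that each condition defining $\N$ fails on a proportion $o(n^{-2})$ of $B(r)$. For the first condition, the proportion is at most $en^{-3}$, by \eqref{growth}. For the second, it is at most $\exp(k-nd/(16r))\le e^{-n/40}$, by Lemma \ref{balls}(3). For the third, Lemma \ref{balls}(1) gives, for $1\le\nu\le n$,
\[
b_\nu(r)\ge\sum_{|i|\le\delta}b_{\nu-1}(r-|i|)\ge\delta e^{-2}b_{\nu-1}(r).
\]
So the proportion with at least $k/2$ zeros in $I$ is at most $2^k(e^2/\delta)^{k/2}$. This is $o(n^{-2})$, because $k\ge\ln n-1$ and $\delta\ge\ln n$.

(2) Apply Lemma \ref{balls}(4) with $h=j$ and $r=\lfloor d+j\delta\rfloor\le4d$. Since $j^2\ge n$, the proportion of $B(r)$ with $|v|_2>250j\delta$ is at most $(144\cdot12/250^2)^j\le e^{-3j}$. The expected number of such points in $L$ is therefore at most $\sum_{j>\sqrt n}Ne^{1-j}=o(1)$.

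(3) The expectation of the sum is at most $\sum_{j\ge4}n^2e^{2j+1}n^{-j^2/2}=o(1)$.
\end{proof}

For $x\in\N$ let $\lambda_x=4-t(x)$, and let $\Lambda=7\ln n$. By \eqref{growth},
\begin{equation}\label{lambda}
0\le\lambda_x\le\Lambda,\qquad\frac1p\sum_{x\in\N}\lambda_x^2\le CN.
\end{equation}
The shear is defined by the matrix
\begin{equation}\label{Mdef}
M=\frac4{kn}\sum_{x\in\N^+}\xi_x\lambda_x\,s(x_I)\,s(x_J)^\top.
\end{equation}
The term indexed by $x$ is designed to raise the level of $x$ to $4$. Its effect on the level of a nonzero vector $y$ is measured by
\[
c_x(y)=\frac{4\lambda_x}{kn\delta}\,\langle s(x_I),s(y_I)\rangle\,\langle s(x_J),y_J\rangle.
\]
The combined effect on $y$ of the terms belonging to other vectors is
\[
g_y=\sum_{x\in\N^+\setminus\{\pm y\}}\xi_xc_x(y).
\]
Both $c_x(y)$ and $\lambda_xs(x_I)s(x_J)^\top$ are unchanged by $x\mapsto-x$. Sums of functions of these quantities over $\N^+$ are thus half of the corresponding sums over $\N$, where we may average over the signs of the coordinates of $x$.

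\begin{lemma}\label{moments}
Let $y\in B^+$, let $q$ be even with $2\le q\le\sqrt n$, and let $h=\lceil\ln n\rceil$. Then
\[
(\E_0g_y^q)^{1/q}\le C\,\frac{|y|_2}{\delta\sqrt n}\sqrt{\frac{\varepsilon q}{\ln n}},\qquad
\big(\E_0\|M\|_{op}^{2h}\big)^{1/(2h)}\le C\sqrt{\frac\varepsilon k}.
\]
\end{lemma}

\begin{proof}
Let $X=\sum_{x\in\N^+}\xi_xc_x(y)$. The variable $g_y$ either equals $X$ or is distributed as $X$ conditioned on $\xi_y=0$. Hence $\E_0g_y^q\le2\E_0X^q$.

Put $\beta=4|y|_2/(\delta n\sqrt k)$. Changing the sign of $x_I$ shows that $\sum_xc_x(y)^r=0$ for odd $r$. For even $r$, a sum $\sum_i\pm\alpha_i$ with independent uniform signs has $r$-th moment at most $(r-1)!!\,|\alpha|_2^r$. Apply this separately to the signs of $x_I$ and of $x_J$. Since $((r-1)!!)^2\le r!$, \eqref{lambda} gives
\[
\frac1p\sum_xc_x(y)^r\le CN\Lambda^{r-2}\beta^r\,r!.
\]
Therefore, for $|u|\le1/(2\Lambda\beta)$,
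\[
\E_0e^{uX}\le\exp\Big(\frac1p\sum_x\big(e^{uc_x(y)}-1\big)\Big)\le\exp(CN\beta^2u^2).
\]
The value $u=\beta^{-1}\sqrt{q/N}$ is in this range, because $q\le\sqrt n$ and $N\ge\varepsilon n/4$. The inequality $X^q\le(q/u)^q(e^{uX}+e^{-uX})$ then gives $(\E_0X^q)^{1/q}\le C\beta\sqrt{Nq}$. By \eqref{Ndef}, this is the first estimate.

Again by sign symmetry, $M=\frac4{kn}\sum_xZ_x$, where $Z_x=(\xi_x-1/p)\lambda_xs(x_I)s(x_J)^\top$. Each $Z_x$ has mean zero and norm at most $\Lambda\sqrt{kn}$. The matrices
\[
\frac1p\sum_x\lambda_x^2s(x_I)s(x_I)^\top\quad\text{and}\quad\frac1p\sum_x\lambda_x^2s(x_J)s(x_J)^\top
\]
are diagonal, with entries at most $CN$. So \eqref{bern} applies with $\sigma^2=CNn$. It bounds the second quantity in the statement by
\[
\frac C{kn}\big(\sqrt{Nnh}+\Lambda h\sqrt{kn}\big)\le C\sqrt{\frac\varepsilon k}+\frac{C\ln^2n}{\sqrt{kn}}\le C\sqrt{\frac\varepsilon k}.\qedhere
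\]
\end{proof}

\begin{lemma}\label{noise}
If $\varepsilon$ is small enough, then with probability $1-o(1)$ over $L$:
\begin{enumerate}
\item $\|M\|_{op}\le10^{-3}/\sqrt k$;
\item $|g_y|\le j/4$ for all $y\in L\cap\Sigma_j$ with $4\le j\le\lceil\sqrt n\,\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\lceil\ln n\rceil$, and for $4\le j\le\lceil\sqrt n\,\rceil$ let
\[
q_j=\begin{cases}2\lceil j+2\ln n\rceil&\text{if }j\le n^{1/4},\\[2pt]2\lceil10j/\ln n\rceil&\text{if }j>n^{1/4}.\end{cases}
\]
Consider the nonnegative polynomials in the variables $\xi_x$ given by
\[
\Phi_0=(10^6k)^h\operatorname{tr}\big((MM^\top)^h\big),\qquad\Phi_j=\sum_{y\in\Sigma_j^+}\xi_y\Big(\frac{4g_y}j\Big)^{q_j},
\]
and let $\Phi$ be their sum. Since $g_{-y}=g_y$, both conclusions hold whenever $\Phi\le1$. So it suffices to show that $\E\Phi=o(1)$.

We first work in the independent model. Lemma \ref{moments} gives $\E_0\Phi_0\le k(C\varepsilon)^h$, which is $o(1)$ for small $\varepsilon$. In this model $\xi_y$ is independent of $g_y$. By Lemma \ref{balls}(4), the mean of $|y|_2^{q_j}$ over $B(d+j\delta)$ is at most $(C\delta\sqrt n)^{q_j}$, because $q_j\le\sqrt n$. Lemma \ref{moments} and \eqref{shell} now give
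\begin{equation}\label{Phij}
\E_0\Phi_j\le Ne^{2j+1}\Big(\frac Cj\sqrt{\frac{\varepsilon q_j}{\ln n}}\Big)^{q_j}.
\end{equation}
If $j\le n^{1/4}$, then $q_j/\ln n\le6j$. For small $\varepsilon$ the base of the power in \eqref{Phij} is at most $1/e$, so the power is at most $e^{-2j}n^{-4}$. If $j>n^{1/4}$, then $q_j\le j$ and the base is at most $j^{-1/2}\le n^{-1/8}$. The power is then at most $e^{-5j/2}\le e^{-2j}n^{-4}$. Thus $\E_0\Phi_j\le en^{-2}$ for each $j$, and $\E_0\Phi=o(1)$.

It remains to pass to the lattice. The degree of $\Phi$ is at most $\max\{2h,\max_jq_j+1\}\le Q$. Expand $\Phi$ over ordered tuples of vectors. The numbers $|c_x(y)|$ and the entries of the matrices in \eqref{Mdef} are at most $n$, so each tuple has coefficient $n^{O(Q)}$. After using $\xi_x^2=\xi_x$, at most $(Q+1)^Q$ tuples give the same set $S$. Hence $\max_S|\varphi_S|\le n^{O(Q)}=e^{O(\sqrt n)}$. Lemma \ref{transfer} yields $\E\Phi=\E_0\Phi+o(1)=o(1)$.
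\end{proof}

\begin{proof}[Proof of Theorem \ref{shear}]
Fix $L$ satisfying the conclusions of Lemmas \ref{regular} and \ref{noise}. By Lemma \ref{regular}(1), $L\ne\Z^n$. So $L$ has index $p$, and \eqref{Ndef} gives the required bound on $p$. Let $T$ be the shear defined by \eqref{Mdef}. We claim that
\begin{equation}\label{goal}
\|Ty\|\ge d+j\delta/2\qquad\text{for }y\in L\cap\Sigma_j,\quad4\le j\le3n.
\end{equation}

Pairing $y_I+My_J$ with $s(y_I)$ gives
\begin{equation}\label{convex}
\|Ty\|\ge\|y\|+\langle s(y_I),My_J\rangle=d+\delta\Big(t(y)+\sum_{x\in\N^+}\xi_xc_x(y)\Big).
\end{equation}
If $j=4$, then $y\in\N$, and the term $x=\pm y$ contributes at least
\[
\frac{4\lambda_y}{kn\delta}\cdot\frac k2\cdot\frac d2=\lambda_y=4-t(y).
\]
So the expression in parentheses in \eqref{convex} is at least $4+g_y\ge3$. If $5\le j\le\lceil\sqrt n\,\rceil$, that expression equals $t(y)+g_y\ge j-1-j/4\ge j/2$.

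For the remaining vectors we use
\[
\|My_J\|\le\sqrt k\,\|M\|_{op}|y|_2\le10^{-3}|y|_2.
\]
If $\lceil\sqrt n\,\rceil<j\le3n$, this is at most $j\delta/4$ by Lemma \ref{regular}(2). Hence $\|Ty\|\ge d+(j-1-j/4)\delta$, which completes the proof of \eqref{goal}. If $\|y\|>4d$, then $\|Ty\|\ge(1-10^{-3})\|y\|>2d$.

This proves part (1). Since $\delta^2/k\ge\ln n$, \eqref{goal} bounds the sum in part (2) by
\[
\sum_{j=4}^{3n}|L\cap\Sigma_j|\,n^{-j^2/2},
\]
which is at most $1/2$ by Lemma \ref{regular}(3).
\end{proof}

\section*{Conclusion}

The Gilbert--Varshamov bound for grid codes has been improved in two ranges. For $d\ge n\ln n$ and sides at least $2d$, a rounded shear of a random lattice gains a factor of order $\min\{n^2/\ln n,\ d^2/(n\ln^2n)\}$. For fixed equal sides $m\ge3$ and relative distance in $(0,(m-1)/2)$, weighting both ends of each path gives an exponential gain over \cite{Goyal}. No new upper bound on $\A(n,d)$ is claimed.

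Two questions are left open. The first is whether the factor $\ln n$ in Corollary \ref{packing} can be removed, which would match Klartag's order for the Euclidean ball. It arises because $g_y$ must be controlled for polynomially many short vectors at once. The second is whether a superlinear gain holds for long sides when $d/n$ is bounded. In that range the rounding error of the shear is larger than the length it adds to the short vectors.

\end{document}
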